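# THE PRICE OF SMOOTHING FIRST: DELTA FAMILY SENSITIVITY ESTIMATORS UNDER THRESHOLD FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Delta family method smooths the indicators in a simulation and then differentiates the sample path. We study this strategy when the indicators feed back into the state. The model is a Markov chain on a compact set, with two smooth branches, a noisy threshold, and nondegenerate jumps and feedback. We prove that no smoothing converges at a polynomial rate uniformly in the horizon. For every differentiable simulator, the conditional one-step error plus the worst-case mean error of the averaged pathwise derivative is at least $\exp(-C\sqrt{\log n})$ after $n$ runs. The rate is governed by two reproduction numbers $\rho_-\le\rho_+$ of the discontinuity. If the branches contract and $\rho_+<1$, the Delta family estimator attains this form of rate. If also $\rho_-=\rho_+=\rho$, the optimal error and the optimal width both equal $\exp(-(1+o(1))\sqrt{\log(1/\rho)\log n})$. If $\rho_->1$, every sufficiently accurate simulator has a derivative error that is unbounded in the horizon.

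## 1 INTRODUCTION

Infinitesimal perturbation analysis (IPA) estimates a sensitivity by differentiating the sample path, and it is generally biased when that path jumps. Cui et al. (2024) address this for a payoff $g\mathbb 1_{\{h\ge0\}}$ by replacing the indicator with the integral of a Dirac Delta family. They identify the order of operations, smoothing before differentiating, as what distinguishes their DF-IPA estimator from kernel methods such as that of Liu and Hong (2011). They bound its bias and leave the best smoothing width open.

Smoothing first is attractive because it can be applied mechanically to every comparison in a program. It underlies relaxations of discrete random variables (Jang et al. 2017; Maddison et al. 2017), differentiable agent-based simulation (Andelfinger 2021), and smoothed probabilistic programs (Khajwal et al. 2023). In these applications one comparison usually influences the next. We ask how accurate the strategy can then be, over all kernels, widths and other ways of smoothing.

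Difficulties have been observed before. Suh et al. (2022) show that a sharply smoothed step gives a large variance and an apparent bias in finite samples. Metz et al. (2021) document exploding gradients in chaotic systems. Che et al. (2024) smooth only the backward pass of a queueing simulation, to limit bias over long horizons. The closest theory is that of Wagner et al. (2024), who prove convergence of sigmoid-smoothed gradients for a fixed program and bound their variance in terms of its structure. To our knowledge, no earlier work gives a horizon-uniform lower bound for all smoothings, or identifies the optimal rate.

Table 1 summarizes our results when a single reproduction number $\rho$ describes the system.

**Table 1:** Error after $n$ runs, uniformly in the horizon. The table uses Assumptions 1–3, $\rho_-=\rho_+=\rho$, and $\Lambda=\sqrt{\log(1/\rho)}$. The first two rows include the one-step error, and the last assumes geometric forgetting.

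| Method | $\rho<1$ | $\rho>1$ |
|---|---|---|
| Any differentiable simulator | at least $e^{-(\Lambda+o(1))\sqrt{\log n}}$ | does not tend to 0 |
| DF-IPA with the best width | $e^{-(\Lambda+o(1))\sqrt{\log n}}$ | does not tend to 0 |
| Differentiate, then smooth | $O(n^{-1/3}\log n)$ | $O(n^{-1/3}\log n)$ |

The paper makes three contributions.

1. Under smoothness and nondegeneracy assumptions, in any dimension, we prove a lower bound for every simulator that is absolutely continuous in the parameter and conditionally accurate at each step. Learned surrogates and adaptive widths are allowed.
2. For contracting systems with $\rho_+<1$, we prove an upper bound of the same form for DF-IPA. The constants match when $\rho_-=\rho_+$, an equality we verify for scalar threshold autoregressions and linear self-exciting systems.
3. We exhibit a phase transition at reproduction number one. It occurs even in uniformly ergodic systems with contracting branches, where differentiating first keeps a polynomial rate.

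Section 2 states the results, Section 3 works out examples, and Section 4 concludes. Proofs are in the appendix.

## 2 MAIN RESULTS

Let $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R$ be compact convex sets with nonempty interiors, and write $y=(x,\theta)$. Let $\xi_t=(Z_t,W_t)$ be i.i.d., with $Z_t$ real. From a fixed $X_0=x_0$, the system evolves by

$$X_{t+1}=\Phi(X_t,\theta,\xi_{t+1}),\qquad \Phi(y,\xi)=f(y,\xi)+g(y,\xi)\mathbb 1_{\{h(y,W)\ge Z\}}.\tag{1}$$

We call the indicator the *decision* and denote it by $I$. Put $F_s=f+sg$ for $0\le s\le1$, so that $F_0$ and $F_1$ are the two branches. A star denotes evaluation at $z=h(y,w)$. A *jump at $\theta$* is a pair $(F_0^*,F_1^*)$ obtained from some $(x,\theta,w)$.

**Assumption 1** The variable $Z$ is independent of $W$ and has a bounded Lipschitz density $q$. The first derivatives of $f,g$ in $(y,z)$, and of $h$ in $y$, are bounded and Lipschitz, uniformly in $w$. Both branches take values in $\mathcal X$.

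The target is $p_T'(\theta)$, where $p_T(\theta)=\mathbb E\varphi(X_T)$. Throughout, the payoff $\varphi$ satisfies $|\nabla\varphi|\le1$, and $\nabla\varphi$ is 1-Lipschitz.

**Definition 1** Let $(\mathcal F_t)$ be a filtration to which $(\xi_t)$ is adapted, with $\xi_{t+1}$ independent of $\mathcal F_t$. A *differentiable simulator with local error $b>0$* is an adapted $\mathcal X$-valued process $\tilde X_t(\theta)$, starting at $x_0$ and absolutely continuous in $\theta$, such that for all $t$ and $\theta$,

$$\mathbb E\Big[\big|\tilde X_{t+1}(\theta)-\Phi(\tilde X_t(\theta),\theta,\xi_{t+1})\big|\,\Big|\,\mathcal F_t\Big]\le b\quad\text{a.s.}\tag{2}$$

Let $D_T=\partial_\theta\tilde X_T$, set to zero where it does not exist. Let $\hat G_n$ be the average of $n$ independent copies of $\nabla\varphi(\tilde X_T)\cdot D_T$. Define

$$\mathcal E_n(T)=\sup_\varphi\operatorname*{ess\,sup}_{\theta\in\Theta}\mathbb E|\hat G_n-p_T'(\theta)|,\qquad \mathcal E_n=\sup_T\mathcal E_n(T),\qquad R_n=\inf\,(b+\mathcal E_n).$$

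The infimum is over all $b$ and all differentiable simulators with local error $b$. The simulator may be designed with full knowledge of the system.

The main example is the Delta family. Let $K$ be a continuous probability density with $K(u)\le C/(1+u^2)$, let $H$ be its distribution function, and put $\delta_\varepsilon(u)=K(u/\varepsilon)/\varepsilon$. The *DF simulator* replaces $\Phi$ by $F_S$, where $S=H((h-Z)/\varepsilon)$. Its derivative satisfies

$$D_{t+1}=\big[\partial_yf+S\,\partial_yg+\delta_\varepsilon(h-Z)\,g\,\partial_yh\big](D_t,1),\tag{3}$$

and $\hat G_n$ is then the DF-IPA estimator. This covers the Normal and Lorentzian families of Cui et al. (2024), but not their two oscillating families. For the Normal family, their parameter is our $\varepsilon^2/2$.

Since $q$ is bounded, the local error of the DF simulator is at most a constant times

$$\omega(\varepsilon)=\int K(u)\min(1,\varepsilon|u|)\,du=O(\varepsilon\log(1/\varepsilon)).$$

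Constants may depend on the system, on $K$, and on a chosen number $\rho$. They do not depend on $n,T,\theta,\varphi,b,\varepsilon$, and in the lower bounds they do not depend on the simulator.

### 2.1 Reproduction Numbers of a Discontinuity

Run (1) from $y$ and write $y_t=(X_t,\theta)$. Propagate a direction $\zeta_0=\zeta=(v,\eta)\in\mathbb R^{d+1}$ with the decisions frozen, as classical IPA does:

$$\zeta_{t+1}=\big(\partial_yF_{I_{t+1}}(y_t,\xi_{t+1})\zeta_t,\ \eta\big).$$

Define

$$N_m(y,\zeta)=\sum_{t=0}^{m-1}\mathbb E\Big[q\big(h(y_t,W_{t+1})\big)\,\big|\partial_yh(y_t,W_{t+1})\zeta_t\big|\Big],\qquad N=\lim_{m\to\infty}N_m.$$

To first order, $N_m(y,\zeta)$ is the probability that moving $y$ by $\zeta$ changes one of the next $m$ decisions. We abbreviate $N_m((x,\theta),(v,0))$ to $N_m^\theta(x,v)$, and likewise for $N$.

**Assumption 2** We have $\inf|g^*|>0$, and $N(y,\zeta)>0$ for all $y$ and all $\zeta\ne0$.

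Thus the jumps are genuine, and every perturbation can affect some later decision.

**Definition 2** Let $d_m^\theta(u,u')$ be the infimum of $\int N_m^\theta(\gamma,\dot\gamma)$ over piecewise smooth paths $\gamma$ from $u$ to $u'$ in $\mathcal X$. With $(u,u')$ ranging over the jumps at $\theta$, the *reproduction numbers* are

$$\rho_-=\sup_{\theta,m}\ \inf_{(u,u')}d_m^\theta(u,u'),\qquad \rho_+=\sup_\theta\ \sup_{(u,u')}\int_0^1N^\theta\big(u+s(u'-u),\,u'-u\big)\,ds.$$

Under Assumptions 1 and 2 we have $0<\rho_-\le\rho_+\le\infty$; see Appendix A.1.

The interpretation is as follows. Smoothing turns a jump of $\theta\mapsto X_t(\theta)$ into a steep ramp. The ramp may straddle later thresholds, and each crossing creates a ramp that is steeper by a factor of order $1/b$. The reproduction numbers measure the mean number of such crossings. The $k$th generation therefore carries a weight of about $\rho^k$ on events of probability about $b^k$. With $n$ runs one sees only about $\log n/\log(1/b)$ generations.

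### 2.2 A Lower Bound for All Differentiable Simulators

The first lemma makes this picture rigorous without any knowledge of how the simulator smooths.

**Lemma 1** Let Assumptions 1 and 2 hold, and let $0<\rho<\rho_-$. There are an integer $m$ and constants $\kappa,c,b_0>0$ and $\lambda\in(0,1)$ with the following property. For any differentiable simulator with local error $b\le b_0$ and any $k\ge1$, the quantity

$$\Gamma_k(T)=\operatorname*{ess\,sup}_\theta\ \mathbb E\big(|D_T(\theta)|-(\kappa b)^{-k}\big)^+$$

satisfies

$$\text{(a)}\ \ \sum_{T\le mk}\Gamma_k(T)\ge c\rho^k,\qquad\qquad\text{(b)}\ \ \Gamma_k(T)\ge\lambda^k\ \text{ for all }T\ge mk.$$

For small $b$, the second moments of $D_T$ are therefore unbounded over $T$ and $\theta$. This is why we measure error in absolute mean. The next lemma converts tails into estimation error.

**Lemma 2** Let $\bar D$ be the average of $n$ independent copies of a random vector $D$, and let $p$ be a fixed vector. If $\Delta=\mathbb E|\bar D-p|$ is finite, then $\mathbb E(|D-p|-6n\Delta)^+\le6\Delta$.

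Together the two lemmas give the main lower bound.

**Theorem 3** Let Assumptions 1 and 2 hold. In each statement below there is $b_0>0$ such that the conclusion holds for all $n$ and all differentiable simulators with local error $b\le b_0$. Write $L=\log n/\log(1/b)$.

1. For each $0<\rho<\min(\rho_-,1)$, we have $\mathcal E_n\ge c\rho^L$.
2. If $\sup_{T,\theta,\varphi}|p_T'(\theta)|<\infty$, then $\mathcal E_n(T)\ge e^{-C(1+L)}$ for every $T\ge C(1+L)$.
3. If $\rho_->1$, then $\mathcal E_n=\infty$.

In particular, $R_n\ge e^{-C\sqrt{\log n}}$ for all large $n$.

Part 2 shows that tailoring the simulator to one long horizon does not help. When the true sensitivities are bounded and $n$ is large, $b+\mathcal E_n(T)\ge e^{-C\sqrt{\log n}}$ at each $T\ge C\sqrt{\log n}$.

### 2.3 Optimality of the Delta Family Method

**Assumption 3** For some $a<1$, we have $\|\partial_xF_0\|\le a$ and $\|\partial_xF_1\|\le a$ everywhere.

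The next two lemmas control the sampling error and the bias uniformly in the horizon.

**Lemma 4** Let Assumptions 1 and 3 hold, and let $\rho_+<\rho<1$. For small $\varepsilon$, the DF simulator satisfies

$$\sup_{T,\theta}\mathbb E|D_T|^\nu\le C,\qquad \nu=1+\frac{\log(1/\rho)}{\log(1/\varepsilon)}.$$

**Lemma 5** Under the same conditions, $\sup_{T,\theta,\varphi}|\mathbb E\hat G_n-p_T'(\theta)|\le C\omega(\varepsilon)$.

Heavy tails of random linear recursions are classical (Kesten 1973). What matters here is the speed at which the available moment order tends to one.

**Theorem 6** Let Assumptions 1–3 hold, with $\rho_+<1$. For each $\rho\in(\rho_+,1)$ and all small $\varepsilon$, DF-IPA satisfies

$$\mathcal E_n\le C\omega(\varepsilon)+C\rho^{\log n/\log(1/\varepsilon)}.\tag{4}$$

With $\Lambda_\pm=\sqrt{\log(1/\rho_\pm)}$, it follows that

$$e^{-(\Lambda_-+o(1))\sqrt{\log n}}\ \le\ R_n\ \le\ e^{-(\Lambda_+-o(1))\sqrt{\log n}}.$$

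The DF simulator with $\varepsilon=e^{-\Lambda_+\sqrt{\log n}}$ attains the upper bound.

When $\rho_-=\rho_+=\rho$, no differentiable simulator improves on the leading exponent of the Delta family. The number of runs needed for total error $\tau$ is then

$$n=\exp\Big((1+o(1))\frac{\log^2(1/\tau)}{\log(1/\rho)}\Big).$$

If the first-order bias does not vanish, the derivative error alone determines the optimal width.

**Corollary 7** In Theorem 6, suppose that $\Lambda_-=\Lambda_+=\Lambda$. Suppose also that $K$ is symmetric with a finite first moment, and that $\mathbb E[q(h)|g^*|^2]$, evaluated at $(x_0,\theta)$, is not constant in $\theta$. For any widths $\varepsilon_n\to0$, DF-IPA has

$$\mathcal E_n\ge e^{-(\Lambda+o(1))\sqrt{\log n}}.$$

This rate is attained if and only if $\log(1/\varepsilon_n)\sim\Lambda\sqrt{\log n}$.

### 2.4 Clipping, Reparameterization, and the Order of Operations

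In monotone systems the error occurs with a fixed positive probability, and clipping does not remove it.

**Proposition 8** In Theorem 6, suppose that the coordinates of $D_T$ for the DF simulator are always nonnegative. Fix $0<\rho<\rho_-$. For small $\varepsilon$ and every $n$, there are $T$, $\theta$ and a coordinate payoff such that, with probability at least $1/26$,

$$p_T'(\theta)-\hat G_n\ge c\rho^{\log n/\log(1/\varepsilon)}-C\omega(\varepsilon)-C/n.$$

The same holds if individual samples are replaced by smaller numbers.

Condition (2) compares the simulator with (1) under common random numbers. If the branches have separated ranges, a different use of the random numbers does not help either.

**Proposition 9** Let Assumption 1 hold, and suppose that the closures $\mathcal X_0,\mathcal X_1$ of the ranges of $F_0,F_1$ are disjoint. Put $\Pi(y)=\mathbb P(h(y,W)\ge Z)$. Suppose that for some $\theta_0$ we have $\partial_\theta\Pi(x_0,\theta_0)\ne0$ and

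$$|\Pi(x,\theta_0)-\Pi(x',\theta_0)|\ge\rho_*>0\qquad(x\in\mathcal X_0,\ x'\in\mathcal X_1).$$

Weaken (2) to require only that the conditional law of $\tilde X_{t+1}(\theta)$ be within 1-Wasserstein distance $b$ of the exact transition law from $\tilde X_t(\theta)$. Then part 1 of Theorem 3 holds with $\rho_*$ in place of $\rho_-$.

Finally, reverse the order of operations. Run the exact chain, with frozen tangent $\zeta_t=(V_t,1)$ and $V_0=0$. Put $M_t=h(y_{t-1},W_t)-Z_t$ and $\dot M_t=\partial_yh(y_{t-1},W_t)\zeta_{t-1}$. Define

$$G=\nabla\varphi(X_T)\cdot V_T+\big(\varphi(X_T)-\varphi(x_0)\big)\sum_{t=\max(1,T-k+1)}^T\frac{\dot M_t\operatorname{sgn}(M_t)}{\varepsilon}\mathbb 1_{\{|M_t|\le\varepsilon\}}.\tag{5}$$

This combines the boundary terms of smoothed perturbation analysis (Gong and Ho 1987) with the kernel idea of Liu and Hong (2011). Kreikemeyer and Andelfinger (2023) use a related construction. We include it only as a benchmark.

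**Proposition 10** Let Assumptions 1 and 3 hold. Suppose that the oscillation of $\mathbb E\varphi(X_j)$ over initial states decays geometrically in $j$, uniformly in $\theta$ and $\varphi$. Take $n\ge2$, $\varepsilon=n^{-1/3}$ and $k=\lceil C\log n\rceil$ with $C$ large. The average of $n$ copies of (5) has root mean square error $O(n^{-1/3}\log n)$, uniformly in $T,\theta,\varphi$.

## 3 EXAMPLES

### 3.1 Threshold Autoregressions

Let $d=1$ and $Y=X_t-Z_{t+1}$. Set $X_{t+1}=\sigma_1(Y)$ if $Y\ge\theta$, and $X_{t+1}=\sigma_0(Y)$ otherwise. Suppose that the maps $\sigma_i:\mathbb R\to\mathcal X$ have Lipschitz derivatives with $|\sigma_i'|\le a<1$, and that $\sigma_0\ne\sigma_1$ throughout $\Theta$. Let $q$ be bounded, Lipschitz, and positive on $\mathcal X-\Theta$.

Here $h=x-\theta$, and Assumptions 1 and 3 are immediate. For Assumption 2, the first term of $N$ is positive if $\eta=0$. If $\eta\ne0$, the late terms are positive because the state tangent tends to zero.

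There is only one jump at $\theta$, and every path joining its ends covers the interval between them. By monotone convergence,

$$\rho_-=\rho_+=\sup_\theta\Big|\int_{\sigma_0(\theta)}^{\sigma_1(\theta)}N^\theta(x,1)\,dx\Big|.$$

*A two-state chain.* Take $\sigma_0,\sigma_1$ constant, and take both $q$ and $K$ logistic. The DF simulator is then the binary Gumbel-softmax relaxation at temperature $\varepsilon$. Writing $Q$ for the distribution function of $Z$, we get

$$\rho=\max_\theta|Q(\sigma_1-\theta)-Q(\sigma_0-\theta)|<1.$$

This is the largest modulus, over $\Theta$, of the chain's second eigenvalue. Theorem 6, Corollary 7 and Proposition 9 all apply with this number.

*A leaky integrator with reset.* Let $\Theta=[0.91,0.94]$, $0<a\le0.8$ and $x_0\in[0,0.8]$. Let $-Z$ have a Lipschitz density supported in $[0,1]$ and equal to one on $[0.1,0.95]$. Consider

$$X_{t+1}=a\big(Y-0.9\cdot\mathbb 1_{\{Y\ge\theta\}}\big).$$

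To fit the framework, choose a smooth 1-Lipschitz map $\chi:\mathbb R\to[-0.01,1]$ that is the identity on $[0,0.95]$. Put $\sigma_0(Y)=a\chi(Y)$, $\sigma_1(Y)=a\chi(Y-0.9)$ and $\mathcal X=[-0.01,0.8]$.

The interval $[0,0.8]$ is invariant and contains the jump, and the cutoff does not affect exact paths started there. Since $q(h)=1$, we have $N^\theta(x,1)=1/(1-a)$ on that interval. The jump has length $0.9a$, so

$$\rho=\frac{0.9\,a}{1-a}.$$

The phase transition is at $a=10/19$. Below it, Theorem 6 gives the optimal rate. Above it, every sufficiently accurate differentiable simulator has $\mathcal E_n=\infty$.

The exact system is stable on both sides. From every state, $Y$ has density one on $[0.91,0.94]$, so the chain forgets its initial state at least as fast as $0.97^j$. Proposition 10 therefore applies for every $a\le 0.8$.

### 3.2 Linear Self-Exciting Systems

In any dimension, consider

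$$X_{t+1}=AX_t+g\,\mathbb 1_{\{\theta+\ell\cdot X_t\ge Z_{t+1}\}},\qquad\|A\|<1,\quad g\ne0.$$

Let $\mathcal X$ be invariant under both branches, and let the Lipschitz density $q$ equal one on $\Theta+\ell\cdot\mathcal X$. Assume that $\ell\cdot A^tv=0$ for all $t\ge0$ only when $v=0$. Then Assumptions 1–3 hold.

The seminorm $N_m^\theta(x,v)=\sum_{t<m}|\ell\cdot A^tv|$ does not depend on $x$, so straight lines are shortest paths. Hence

$$\rho_-=\rho_+=\sum_{t\ge0}|\ell\cdot A^tg|.$$

If $A$, $g$ and $\ell$ have nonnegative entries, the decisions form a discrete-time Hawkes process, and $\rho$ is its branching ratio. In that case (3) gives $D_T\ge0$, so Proposition 8 applies when $\rho<1$.

## 4 CONCLUSION

For the threshold systems considered here, averaging pathwise derivatives of a conditionally accurate smoothing cannot give a polynomial rate uniformly in the horizon. When the branches contract and the reproduction numbers coincide below one, the Delta family has the best possible leading exponent, and its optimal width is explicit.

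The exact constant when $\rho_-<\rho_+$ remains open, as does the question of convergence when $\rho_-\le1\le\rho_+$. The lower bounds do not cover straight-through gradients, likelihood ratio estimators, or simulators that are accurate only on average over the past. They cover changes of coupling only in the setting of Proposition 9.

## A PROOFS

### A.1 Preliminary Estimates

With common noise, the decisions at $y$ and $y'$ differ with probability at most $C|y-y'|$. Hence

$$\mathbb E|\Phi(y,\xi)-\Phi(y',\xi)|\le C|y-y'|.\tag{6}$$

*Regularity of $N_m$.* Put $\mathcal A\psi(y,\zeta)=\mathbb E\psi(y_1,\zeta_1)$, so that $N_{m+1}=N_1+\mathcal AN_m$. Suppose that $\psi(y,\cdot)$ is a seminorm with

$$\psi(y,\zeta)\le\alpha|\zeta|,\qquad|\psi(y,\zeta)-\psi(y',\zeta)|\le\beta|y-y'||\zeta|.$$

Splitting according to whether the first decisions agree shows that $\mathcal A\psi$ has the same properties, with constants $C\alpha$ and $C(\alpha+\beta)$. Thus each $N_m$ has these properties.

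Under Assumption 3, with $\theta$ fixed and $\zeta=(v,0)$, the new constants are $a\alpha$ and $a^2\beta+C\alpha$. They are summable under iteration. In that case $N^\theta$ also has both properties, uniformly in $\theta$.

Under Assumption 2, the increasing open sets $\{N_m>0\}$ cover the compact set $\{(y,\zeta):|\zeta|=1\}$. So there are $m_0$ and $c_0>0$ with

$$N_m(y,\zeta)\ge c_0|\zeta|\qquad(m\ge m_0).\tag{7}$$

In particular, $\rho_-\ge c_0\inf|g^*|>0$.

*Splitting probabilities.* Let $\pi_m(y,y')$ be the probability that exact chains from $y$ and $y'$, with common noise, differ in one of their first $m$ decisions. For fixed $m$ and $\zeta=y'-y$,

$$\pi_m(y,y')=N_m(y,\zeta)+O(|\zeta|^2).\tag{8}$$

For $m=1$ this is Taylor's formula. If the first decisions agree, then $y_1'-y_1=\zeta_1+O(|\zeta|^2)$. Induction therefore gives

$$\pi_{m+1}=N_1+\mathbb E[\mathbb 1_{\{\text{agree}\}}N_m(y_1,\zeta_1)]+O(|\zeta|^2).$$

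Removing the indicator costs $O(|\zeta|^2)$, which proves (8).

*The exact derivative.* Let $Pu(y)=\mathbb Eu(\Phi(y,\xi),\theta)$. For $u\in C^1$, split the integral over $Z$ at $h$ and apply Leibniz's rule. This shows that $Pu\in C^1$ and

$$\partial_yPu(y)\zeta=\mathbb E[\partial_yu(y_1)\zeta_1]+\mathbb E\big[q(h)\,(\partial_yh\,\zeta)\,\Delta u\big],\qquad\Delta u=u(F_1^*,\theta)-u(F_0^*,\theta).\tag{9}$$

Consequently $p_T\in C^1$ and $|p_T'|\le C^T$.

*A fact about intervals.* Suppose that an interval $J$ is the union of nonempty sets $G_0,G_1$ and a set $B$ of Lebesgue measure $|B|$. Then

$$\operatorname{dist}(G_0,G_1)\le|B|.\tag{10}$$

To see this, let the distance be $s>0$. Choose a point from each set, at mutual distance less than $s+\eta$. A point between them and more than $\eta$ from both is less than $s$ from both, so it belongs to neither set. Hence $|B|\ge s-2\eta$, and we let $\eta\to0$.

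### A.2 Proof of Lemma 1

Choose $\theta_0$ and $m\ge m_0$ such that $\rho_0:=\inf d_m^{\theta_0}(u,u')>\rho$, where the infimum is over jumps at $\theta_0$. Write $\mathsf d=d_m^{\theta_0}$, and note that $\mathsf d(u,u')\le C|u-u'|$. Fix $\rho_1\in(\rho,\rho_0)$.

Let $r>0$ be small and let $b\le r^4$. Let $\Theta_0\subset\Theta$ be an interval of length $r$ containing $\theta_0$. In this proof, constants denoted by $C$ do not depend on $r$.

Put $\tilde y_t(\theta)=(\tilde X_t(\theta),\theta)$. At time $t$, we call an interval $[\alpha,\beta]\subset\Theta_0$:

- a *front* if $\mathsf d(\tilde X_t(\alpha),\tilde X_t(\beta))>\rho_1$;
- a *cell* if $|\tilde y_t(\theta)-\tilde y_t(\alpha)|\le r$ throughout the interval, with equality at $\beta$.

Across a front, $\tilde X_t$ moves by at least a constant $c_1>0$ that does not depend on $r$.

**Step 1: a cell produces a much shorter front.** Let $\tau$ be a bounded stopping time. Let $J=[\alpha,\beta]$ be an $\mathcal F_\tau$-measurable cell at time $\tau$, and put

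$$N_j(J)=N_j\big(\tilde y_\tau(\alpha),\ \tilde y_\tau(\beta)-\tilde y_\tau(\alpha)\big).$$

Look for the first time among $\tau+1,\dots,\tau+m$ at which the interior of $J$ contains a front with rational endpoints and length less than $2b|J|/r^3$. If there is such a time, the first such front in a fixed enumeration is the *child* of $J$. We claim that, for $1\le j\le m$,

$$\mathbb P(\text{a child is born by time }\tau+j\mid\mathcal F_\tau)\ge N_j(J)-Cr^2.\tag{11}$$

Let $Y_i(\theta)$ be the exact chain started at $\tilde X_\tau(\theta)$ and driven by $\xi_{\tau+1},\xi_{\tau+2},\dots$ Iterating (2) and (6) gives

$$\mathbb E\big[|\tilde X_{\tau+i}(\theta)-Y_i(\theta)|\mid\mathcal F_\tau\big]\le Cb\qquad(i\le m).\tag{12}$$

This also holds for $\mathcal F_\tau$-measurable $\theta$. Indeed, approximate $\theta$ by countably valued variables. Bounded convergence applies because $\tilde X$ is continuous in $\theta$ and ties $h=Z$ have probability zero.

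Call $\theta$ *good up to $s$* if $|\tilde X_{\tau+i}(\theta)-Y_i(\theta)|\le r$ for all $i\le s$. Let $B$ be the set of $\theta\in J$ that are not good up to $m$. By (12), each endpoint lies in $B$ with conditional probability at most $Cb/r$. By Fubini's theorem, $\mathbb E[|B|\mid\mathcal F_\tau]\le Cb|J|/r$.

Markov's inequality and (8) now show that the following hold together with conditional probability at least $N_j(J)-Cr^2$:

- neither endpoint lies in $B$;
- $|B|\le b|J|/r^3$;
- the exact chains from the two endpoints differ in one of their first $j$ decisions.

On this event, let $s\le j$ be the first step at which two parameter values, both good up to $s$, have different exact decisions. All values good up to $s$ share their first $s-1$ decisions. The decision at step $s$ divides them into nonempty sets $G_0$ and $G_1$, and the rest of $J$ lies in $B$. By (10), there are $\theta'\in G_0$ and $\theta''\in G_1$ with $|\theta'-\theta''|<2b|J|/r^3$.

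These two exact chains start within $2r$ of each other and follow the same branches through step $s-1$. Hence $(Y_{s-1}(\theta'),\theta')$ and $(Y_{s-1}(\theta''),\theta'')$ are within $Cr$ of each other. Their next decisions differ, so $h(\cdot,W_{\tau+s})=Z_{\tau+s}$ at some point $(x^*,\theta^*)$ of the segment joining them.

It follows that $Y_s(\theta')$ and $Y_s(\theta'')$ are within $Cr$ of the two ends of the jump at $(x^*,\theta^*,W_{\tau+s})$. Replacing $\theta^*$ by $\theta_0$, and $Y_s$ by $\tilde X_{\tau+s}$, costs a further $Cr$. Thus

$$\mathsf d\big(\tilde X_{\tau+s}(\theta'),\tilde X_{\tau+s}(\theta'')\big)\ge\rho_0-Cr>\rho_1.$$

By continuity, the endpoints can be moved to rational points in the interior of $J$. This proves (11). In particular, by (7), every cell has a child with conditional probability at least $c_0r/2$.

**Step 2: a front has at least $\rho$ children on average.** Let $E$ be a front of length at most $2r^2$ at time $\tau$. Cut it from the left into consecutive cells, ending each one when $\tilde y_\tau$ first moves a distance $r$. Uniform continuity gives finitely many cells, followed by a remainder on which $\tilde y_\tau$ moves less than $r$.

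Join the values of $\tilde X_\tau$ at the division points by straight segments. Within a cell $J$, the parameter changes by at most $2r^2$ and stays within $r$ of $\theta_0$. By Appendix A.1 and (7), the corresponding segment has $N_m^{\theta_0}$-length at most

$$N_m(J)+Cr^2\le(1+Cr)N_m(J).$$

The whole polygon has length greater than $\rho_1$, and the remainder contributes at most $Cr$. Hence $\sum_JN_m(J)\ge\rho_1-Cr$. By (11) and (7), the conditional expected number of children of these cells is at least

$$(1-Cr)\sum_JN_m(J)\ge\rho$$

when $r$ is small enough.

**Step 3: proof of (a).** The interval $\Theta_0$ contains a cell at every time, because the last coordinate of $\tilde y_t$ moves by $r$. Take its first cell at time zero. Its child, if any, is generation one. Obtain later generations by Step 2.

The fronts of generation $k$ have disjoint interiors and are born by time $mk$. Their lengths are at most $r(2b/r^3)^k\le2r^2$, so Step 2 applies to each. Their expected number is at least $(c_0r/2)\rho^{k-1}$.

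For any interval $E$ and any $M\ge0$, absolute continuity gives

$$\int_E(|D_T|-M)^+\,d\theta\ge\operatorname{diam}\tilde X_T(E)-M|E|.\tag{13}$$

Take $M=(\kappa b)^{-k}$. For $\kappa$ large, depending on $r$, each front of generation $k$ contributes at least $c_1/2$ to (13) at its birth time. Summing over these fronts and taking expectations proves (a).

**Step 4: fronts persist.** We claim that there is $c_2>0$, depending on $r$, such that every front $E$ as in Step 2 satisfies

$$\mathbb E[\operatorname{diam}\tilde X_{\tau+j}(E)\mid\mathcal F_\tau]\ge c_2\qquad(0\le j<m).\tag{14}$$

We use induction on $j$, decreasing $c_2$ finitely many times. The case $j=0$ is immediate. For $j\ge1$, let $J=[\alpha,\beta]$ be the first cell of $E$, which exists because $r<c_1$.

If $N_j(J)\ge c_0r/2$, then (11) gives a child within $j$ steps with probability at least $c_0r/4$. We apply the induction hypothesis to that child.

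Otherwise $N_m(J)-N_j(J)\ge c_0r/2$. By (8), the exact chains from the endpoints first differ at a step in $(j,m]$ with probability at least $c_0r/4$. Conditioning at step $j$ bounds this probability above by

$$C\big(\mathbb E[|Y_j(\alpha)-Y_j(\beta)|\mid\mathcal F_\tau]+2r^2\big).$$

Together with (12), this bounds the left side of (14) below by $r/C-2r^2-Cr^4$, which is positive for small $r$.

**Step 5: proof of (b).** Start from the first cell of $\Theta_0$ at time $T-mk$. Follow one line of descent, always using the first cell of the current front. Each attempt succeeds with conditional probability at least $c_0r/2$ and advances time by between $1$ and $m$.

With probability at least $(c_0r/2)^{mk}$, the line reaches a first front born in $(T-m,T]$. Its generation is at least $k$. Enlarge $\kappa$ so that $M|E|\le c_2/2$ for such a front. Then (13) and (14) give

$$r\,\Gamma_k(T)\ge(c_2/2)(c_0r/2)^{mk},$$

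which proves (b). ∎

### A.3 Proof of Lemma 2

Since $\Delta$ is finite, $\mu=\mathbb ED$ exists, and $|\mu-p|\le\Delta$. Let $D^{(i)}$ and $\hat D^{(i)}$, $i\le n$, be independent copies of $D$. Then

$$\mathbb E\max_i|D^{(i)}-\mu|\le\mathbb E\max_i|D^{(i)}-\hat D^{(i)}|\le\mathbb E\Big|\sum_i(D^{(i)}-\hat D^{(i)})\Big|\le2n\Delta.$$

The first inequality is Jensen's. For the second, insert independent random signs, which is allowed by symmetry, and use $\mathbb E|\sum_i\pm a_i|\ge\max_i|a_i|$. Hence $\mathbb E\max_i|D^{(i)}-p|\le3n\Delta$.

Put $\psi(x)=\mathbb P(|D-p|>x)$. Since $1-(1-\psi)^n\ge\frac12\min(1,n\psi)$, we obtain

$$\int_0^\infty\min(1,n\psi(x))\,dx\le6n\Delta.$$

As $\psi$ is nonincreasing, $n\psi(x)<1$ for $x>6n\Delta$. Therefore $\int_{6n\Delta}^\infty\psi\le6\Delta$. ∎

### A.4 Proof of Theorem 3

Apply Lemma 2 to $D_T$, with $p=\partial_\theta\mathbb EX_T$. The coordinate payoffs give $\Delta\le d\,\mathcal E_n(T)$ for almost every $\theta$. Thus

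$$\Gamma_k(T)\le6d\,\mathcal E_n(T)\quad\text{whenever}\quad(\kappa b)^{-k}\ge6nd\,\mathcal E_n(T)+\sup_\theta|p|.\tag{15}$$

For part 1, use Lemma 1 with some $\rho'\in(\rho,\min(\rho_-,1))$. We may assume that $\mathcal E_n\le1$. For $T\le mk$ we have $|p|\le C^k$, so the condition in (15) holds once $(C'b)^{-k}\ge n$ for a suitable constant $C'$. Take

$$k=1+\Big\lfloor\frac{\log n}{\log(1/(C'b))}\Big\rfloor\le1+(1+\eta)L,$$

where $\eta\to0$ as $b_0\to0$. Lemma 1(a) gives $\mathcal E_n\ge c(\rho')^k/k$. For small $\eta$, this is at least a constant times $\rho^L$.

For part 2, we may assume that $\mathcal E_n(T)\le1$. Since $p$ is bounded, the same $k$ satisfies the condition in (15) at every horizon. Now apply Lemma 1(b).

For part 3, choose $1<\rho'<\rho_-$. If $\mathcal E_n$ were finite and $b$ small, (15) would apply for all large $k$ and all $T\le mk$. Lemma 1(a) would give $\mathcal E_n\ge c(\rho')^k/k\to\infty$, a contradiction.

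Finally, fix $\rho$ as in part 1 and put $b_n=\exp(-\sqrt{\log(1/\rho)\log n})$. A simulator with $b\le b_n$ also satisfies (2) with $b_n$, so part 1 gives $\mathcal E_n\ge cb_n$ for large $n$. Hence

$$R_n\ge\min(1,c)\exp\big(-\sqrt{\log(1/\rho)\log n}\big).\tag{16}$$

This completes the proof. ∎

### A.5 Proof of Lemma 4

Boundedness of $q$ gives $\mathbb E|S-I|\le C\omega(\varepsilon)$. Next, suppose that $\psi(s,z)$ is bounded by $M$ and is $M$-Lipschitz in $z$. Substituting $z=h-\varepsilon u$, and then $s=H(u)$, gives

$$\mathbb E[\delta_\varepsilon(h-Z)\psi(S,Z)\mid W]=q(h)\int_0^1\psi(s,h)\,ds+O(M\omega(\varepsilon)).\tag{17}$$

Fix $\theta$ and define the state-dependent norm

$$\Psi(x,v)=N^\theta(x,v)+\eta|v|,\qquad\eta=(\rho-\rho_+)/\operatorname{diam}\mathcal X.$$

By Appendix A.1, it is comparable to $|v|$ and is $C|v|$-Lipschitz in $x$. The definition of $\rho_+$ and the identity $N=N_1+\mathcal AN$ give, for some $\lambda<1$,

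$$\int_0^1\Psi(F_s^*,g^*)\,ds\le\rho,\qquad\mathcal A\Psi+N_1^\theta\le\Psi-\eta(1-a)|v|\le\lambda\Psi.\tag{18}$$

Suppose that $\Psi(x,v)=1$. The homogeneous part of (3) maps $v$ to a vector whose norm at the new state is at most $\alpha+\beta$, where

$$\alpha=\Psi\big(F_S,(\partial_xf+S\partial_xg)v\big),\qquad\beta=\delta_\varepsilon(h-Z)\,|\partial_xh\,v|\,\Psi(F_S,g).$$

We have $\alpha\le C$ and $\beta\le C/\varepsilon$. Replacing $S$ by $I$ gives $\mathbb E\alpha=\mathcal A\Psi+O(\omega)$. By (17) and (18), $\mathbb E\beta\le\rho N_1^\theta+O(\omega)$.

For $1<\nu\le2$, the inequality $t^{\nu-1}\le1+(\nu-1)t$ yields

$$(\alpha+\beta)^\nu\le\alpha+(\nu-1)\alpha(\alpha+\beta)+(C/\varepsilon)^{\nu-1}\beta.$$

Our choice of $\nu$ gives $\varepsilon^{1-\nu}=1/\rho$, and $\nu\to1$ as $\varepsilon\to0$. Hence, uniformly in $x,v,\theta$ and for small $\varepsilon$,

$$\mathbb E(\alpha+\beta)^\nu\le\mathcal A\Psi+N_1^\theta+o(1)\le\lambda'<1.$$

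The inhomogeneous part of (3) has conditional $\nu$th moment at most $C(1+\varepsilon^{1-\nu})\le C$. By Minkowski's inequality,

$$\|\Psi(\tilde X_{t+1},D_{t+1})\|_\nu\le\sqrt{\lambda'}\,\|\Psi(\tilde X_t,D_t)\|_\nu+C.$$

Since $D_0=0$, the lemma follows. ∎

### A.6 Proof of Lemma 5

Let $[u]_1,[u]_2,[u]_3$ be the Lipschitz constants in $x$ of $u$, $\partial_xu$ and $\partial_\theta u$, respectively, taken uniformly in $\theta$. Let $\|u\|$ be their sum, and put $u_j=P^j\varphi$. We first show that $\sum_j\|u_j\|\le C$.

If $|\partial_xu\,v|\le\Psi(x,v)$ everywhere, then (18) gives $|\Delta u|\le1$. By (9) and (18), $|\partial_xPu\,v|\le\lambda\Psi(x,v)$. Consequently

$$[P^ju]_1\le C\lambda^j[u]_1.\tag{19}$$

By uniform approximation at fixed $\theta$, this extends to functions that are merely Lipschitz in $x$.

Comparing (9) at two states, as in Appendix A.1, gives $[Pu]_2\le a^2[u]_2+C[u]_1$. So $[u_j]_1$ and $[u_j]_2$ decay geometrically. Formula (9) also gives

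$$\partial_\theta u_{j+1}=P\partial_\theta u_j+w_j,\qquad w_j=\mathbb E[\partial_xu_j(y_1)\partial_\theta F_I]+\mathbb E[q(h)\,\partial_\theta h\,\Delta u_j].$$

Here $[w_j]_1\le C([u_j]_1+[u_j]_2)$ and $\partial_\theta u_0=0$. By (19), $[u_j]_3$ is summable as well.

Let $P_\varepsilon$ be the transition operator of the DF simulator. For $\zeta=(v,\eta)$,

$$\begin{aligned}\partial_yP_\varepsilon u\,\zeta={}&\mathbb E\big[\partial_xu(F_S,\theta)(\partial_yf+S\partial_yg)\zeta+\partial_\theta u(F_S,\theta)\eta\big]\\&+\mathbb E\big[\delta_\varepsilon(h-Z)(\partial_yh\,\zeta)\,\partial_xu(F_S,\theta)g\big].\end{aligned}$$

Replace $S$ by $I$ in the first line. Apply (17) to the second, noting that $\int_0^1\partial_xu(F_s^*,\theta)g^*\,ds=\Delta u$. Comparison with (9) gives

$$|\partial_y(P_\varepsilon-P)u|\le C\omega(\varepsilon)\|u\|.$$

Finally, use the telescoping identity

$$\mathbb E\varphi(\tilde X_T)-p_T(\theta)=\sum_{t<T}\mathbb E\big[\big((P_\varepsilon-P)u_{T-1-t}\big)(\tilde X_t,\theta)\big].$$

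For fixed $\varepsilon$ and $T$ the pathwise derivatives are bounded, so we may differentiate under the expectations. The derivative of the right side has absolute value at most

$$C\omega(\varepsilon)\sum_{t<T}\|u_{T-1-t}\|(1+\mathbb E|D_t|).$$

By Lemma 4, this is $O(\omega(\varepsilon))$. ∎

### A.7 Proofs of Theorem 6 and Corollary 7

For independent centered real variables and $1\le\nu\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum_iU_i|^\nu\le2\sum_i\mathbb E|U_i|^\nu$. Apply this and Lemma 4 with some $\rho'\in(\rho_+,\rho)$. For small $\varepsilon$,

$$\mathbb E|\hat G_n-\mathbb E\hat G_n|\le Cn^{-(\nu-1)/\nu}\le C\rho^{\log n/\log(1/\varepsilon)}.$$

Lemma 5 now gives (4). Substituting the stated width and letting $\rho\downarrow\rho_+$ gives the upper bound on $R_n$. Letting $\rho\uparrow\rho_-$ in (16) gives the lower bound.

For the corollary, take $T=1$ and let $\varphi$ be a small multiple of $|x|^2$. We have

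$$|F_S|^2-|F_I|^2=(S-I)(|F_1|^2-|F_0|^2)-S(1-S)|g|^2.$$

Take expectations and substitute $z=h-\varepsilon u$. The function $H(u)-\mathbb 1_{\{u\ge0\}}$ is integrable, and its integral is zero by symmetry. Dominated convergence gives

$$\varepsilon^{-1}\mathbb E\big[|F_S|^2-|F_I|^2\big]\longrightarrow-\mathbb E[q(h)|g^*|^2]\int H(1-H)\,du.$$

The limit takes different values at two parameters. Integrating the derivative bias between them shows that $\mathcal E_n\ge c\varepsilon$ for small $\varepsilon$.

Put $s_n=\log(1/\varepsilon_n)$. Combining this bound with (4) and part 1 of Theorem 3 yields

$$-\log\mathcal E_n=(1+o(1))\min\{s_n,\ \Lambda^2\log n/s_n\}+O(1).$$

Both assertions follow. ∎

### A.8 Proof of Proposition 8

By Lemma 4, $\mathbb E|D_T|\le\bar\mu$ for a constant $\bar\mu$. Apply Lemma 1(a) with $b=C\varepsilon\log(1/\varepsilon)$. Choose $k$ as in Appendix A.4, enlarging $C'$ so that $(\kappa b)^{-k}\ge2nd\bar\mu$. For some $T$ and $\theta$, a coordinate $U\ge0$ of $D_T$ then satisfies

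$$\beta:=\mathbb E(U-2n\bar\mu)^+\ge c\rho^{\log n/\log(1/\varepsilon)}.$$

By Markov's inequality, all $n$ copies of $U$ are at most $2n\bar\mu$ with probability at least $1/2$. Conditionally on this event they are independent. Their common conditional mean is at most $\bar\mu$, and is also at most

$$\frac{\mathbb EU-\beta}{1-1/(2n)}\le\mathbb EU-\beta+\frac{\bar\mu}n.$$

Feige (2006) proves that a sum of independent nonnegative variables, each with mean at most one, is less than its mean plus one with probability at least $1/13$. Apply this to the conditioned copies divided by $\bar\mu$. With probability at least $1/26$, we get $\hat G_n\le\mathbb EU-\beta+2\bar\mu/n$. Lemma 5 completes the proof. ∎

### A.9 Proof of Proposition 9

Take $r$ small and $b\le r^4$. Let $\Theta_0\subset\Theta$ have length $r$ and an endpoint at $\theta_0$. Let $O_i$ be the open $r$-neighborhood of $\mathcal X_i$. Testing the Wasserstein bound against $(r-\operatorname{dist}(\cdot,\mathcal X_i))^+$ gives

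$$\mathbb P(\tilde X_{t+1}\in O_1\mid\mathcal F_t)\ge\Pi-b/r,\qquad\mathbb P(\tilde X_{t+1}\in O_0\mid\mathcal F_t)\ge1-\Pi-b/r,$$

where $\Pi=\Pi(\tilde X_t(\theta),\theta)$. The bounds for the test functions extend by continuity to $\mathcal F_t$-measurable $\theta$, and hence so do these inequalities.

Now call an interval $E\subset\Theta_0$ a front if one endpoint is mapped into $O_0$ and the other into $O_1$. The values of $\Pi$ at its endpoints differ by at least $\rho_*-Cr$. So it is again a front at the next step with conditional probability at least $\rho_*-Cr-2b/r$.

The set of $\theta\in E$ mapped outside $O_0\cup O_1$ has conditional expected measure at most $2b|E|/r$. By Markov's inequality and (10), $E$ contains a new front of length less than $2b|E|/r^3$ with conditional probability at least $\rho_*-Cr$.

Since $\partial_\theta\Pi(x_0,\theta_0)\ne0$, the same argument produces a first front in $\Theta_0$ with probability at least $cr-Cr^2>0$. By (13), Lemma 1(a) holds with $m=1$ for every $0<\rho<\rho_*$. The proof of part 1 of Theorem 3 then applies unchanged. ∎

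### A.10 Proof of Proposition 10

Let $u_j=P^j\varphi$. Iterating (9) gives

$$p_T'(\theta)=\mathbb E[\nabla\varphi(X_T)\cdot V_T]+\sum_{t=1}^T\mathbb E\big[q(h)\,\dot M_t\,\Delta u_{T-t}\big],$$

where $h$ and the jump are evaluated at $(y_{t-1},W_t)$.

Assumption 3 bounds $V_t$ and $\dot M_t$ uniformly. With (9), it also gives $[u_{j+1}]_1\le a[u_j]_1+C$, so the functions $u_j$ are uniformly Lipschitz in $x$.

Condition the $t$th summand of (5), including its payoff factor, on $\mathcal F_{t-1}$ and $W_t$. Integrating over $Z_t$ on each side of the threshold gives $q(h)\dot M_t\Delta u_{T-t}+O(\varepsilon)$. By geometric forgetting, the omitted terms total $O(\lambda^k)$ for some $\lambda<1$. The bias is thus $O(k\varepsilon+\lambda^k)$.

Each summand has $L^2$ norm $O(\varepsilon^{-1/2})$. The root mean square error is therefore at most $C(k\varepsilon+\lambda^k+k/\sqrt{n\varepsilon})$, which gives the stated rate. ∎
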